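\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\NOR}{\texttt{NOR}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Beh}{Beh}

\begin{document}

\begin{frontmatter}

\title{Robust Faithfulness of Time-Invariant Digitized Hybrid Gates for Arbitrary Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A binary circuit model is called faithful if it solves the same problems as analog circuits do. For the involution delay model and its generalization to digitized hybrid gates, this has been verified for short-pulse filtration and for problems equivalent to it. The known proofs are specific to these problems.

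In this paper, we prove faithfulness for arbitrary input-output specifications over unbounded time, provided that solutions must tolerate some positive amount of noise. We consider time-invariant Lipschitz ODEs with bounded states. Noise perturbs the ODEs and lets a gate read either value from an input that is close to switching. We show that analog circuits and circuits of digitized hybrid gates simulate each other: every output of the simulating circuit, including its glitches, is exactly an output of the simulated circuit under a prescribed, arbitrarily small amount of noise. Moreover, any single type of first-order \NOR\ gate suffices, if it may be sped up uniformly and wire delays may be chosen freely. We also show that the equivalence is false when noise is dropped from both models.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Digital circuits are analog devices, but they are designed and verified in binary models. In the model of Ferdowsi, F\"ugger, Nowak, Schmid and Drmota~\cite{FFNSD}, every gate is a thresholded hybrid system. Its binary inputs select, after a pure delay, one of finitely many ordinary differential equations (ODEs), and a comparator turns one state variable into the binary output. Consider a \NOR\ gate that drives an RC load, for example. In suitable units, its voltage obeys $\dot x=1-x$ while both delayed inputs are $0$ and $\dot x=-x$ otherwise, and its successors only learn whether $x$ exceeds a threshold.

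Circuits of such \emph{digitized hybrid gates} differ from analog circuits in two opposite ways. They contain ideal comparators and ideal delays, which a finite system of Lipschitz ODEs does not provide. On the other hand, their gates cannot pass voltages to each other. In this paper, we show that, for time-invariant gates with bounded states, neither difference affects which problems can be solved once solutions have to tolerate some noise.

\paragraph*{Faithfulness basics}
F\"ugger, Nowak and Schmid~\cite{FNS16} proposed to judge a binary model by whether it solves the same problems as physical circuits, in the sense of Marino~\cite{Mar81}. Their test case was \emph{short-pulse filtration} (SPF), which physical circuits can solve, but not in bounded time. Pure delays, inertial delays and all other bounded single-history channels fail this test. The \emph{involution delay model} (IDM) passes it~\cite{FNNS20}, even with adversarial delay variations~\cite{FMNNS18}, and so do digitized hybrid gates~\cite{FFNSD}. Reductions in the style of Barros and Johnson~\cite{BJ83} carry the result over to equivalent problems such as one-shot latches.

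Passing this test leaves the general question open in both directions. A model might solve some other problem that is physically impossible, and it might fail to reproduce some analog design. To the best of our knowledge, neither possibility has been excluded for the IDM or for digitized hybrid gates.

The second direction is the harder one. It is not enough to let a clocked digital circuit integrate the ODE numerically. Its registers may become metastable, and if metastability is merely contained, as in~\cite{FFL18}, unstable dynamics can amplify the resulting uncertainty. Furthermore, even a very accurate approximation of a voltage may cross a threshold three times where the voltage itself crosses once. Such a glitch already violates SPF.

We overcome the first obstacle by storing real numbers in the phases of ring oscillators, an idea with several precedents. Maass~\cite{Maa96} used phase differences as registers in networks of spiking neurons, and ring oscillators serve as integrators in analog filters~\cite{DTH12}. Closest to our design is the clock synchronization circuit of Bund et al.~\cite{PALS}, where thermometer-coded phase differences control oscillators that are specified to run at an intermediate rate when their control is unstable. We derive such oscillators from the gate model itself, and we steer them by hazard-free logic in the sense of Huffman~\cite{Huf57}. A separate circuit deals with the second obstacle.

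\paragraph*{Detailed contributions}
Our circuits have time-invariant Lipschitz dynamics, bounded states, and outputs that start off their thresholds. An $\eta$-execution allows noise of size $\eta$ in the ODEs, and arbitrary readings of a signal within a margin $\eta$ of its switching (Definitions~\ref{def:analog} and~\ref{def:gate}). A solution is \emph{robust} if it is correct in all $\eta$-executions, for some $\eta>0$.
\begin{enumerate}
\item[(1)] For every gate circuit and every $\eta>0$, we construct an analog circuit all of whose outputs, under sufficiently small noise, are outputs of $\eta$-executions of the gate circuit (Theorem~\ref{thm:sound}).
\item[(2)] We prove the converse, using copies of an arbitrary single first-order \NOR\ gate, uniformly sped up, and freely chosen wire delays (Theorem~\ref{thm:complete}). Both simulations hold for all input signals and all time.
\item[(3)] We conclude that analog circuits, gate circuits and such \NOR\ circuits robustly solve exactly the same problems (Theorem~\ref{thm:main}). No assumption is made on the specification.
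\item[(4)] We show that the equivalence fails if noise is dropped from both models (Theorem~\ref{thm:exact}). For non-degenerate gate circuits and open finite-horizon specifications, on the other hand, every noise-free solution is robust (Theorem~\ref{thm:open}).
\end{enumerate}

\paragraph*{Paper organization}
Section~\ref{sec:model} defines the two models. Section~\ref{sec:sound} simulates gate circuits by analog circuits. Section~\ref{sec:nor} develops building blocks made of \NOR\ gates, which Section~\ref{sec:complete} uses for the converse simulation. Section~\ref{sec:faithful} contains the faithfulness results, and Section~\ref{sec:conclusions} concludes.

\section{Circuits, Executions and Problems}
\label{sec:model}

We write $|\cdot|$ for the maximum norm, and $\Theta_\xi(x)$ for the function that is $1$ where $x(t)>\xi$ and $0$ elsewhere. A \emph{signal} is a $\{0,1\}$-valued function of time that is locally constant outside a locally finite set. We identify signals that differ only on such a set. An \emph{input} $u=(u_1,\dots,u_m)$ consists of right-continuous signals on $\IR$ that are $0$ at negative times. Its pulses may be arbitrarily short.

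\subsection{Analog circuits and gate circuits}

\begin{dfn}[Analog circuit]\label{def:analog}
An analog circuit consists of a Lipschitz map $f:\IR^n\times[0,1]^m\to\IR^n$, an initial state $x^0$, and thresholds $\xi_1,\dots,\xi_{m'}$, where $m'\le n$. An \emph{$\eta$-execution} on input $u$ consists of a locally Lipschitz $x:[0,\infty)\to\IR^n$ and a measurable $v:[0,\infty)\to[0,1]^m$ such that:
\begin{enumerate}
\item[A1)] $|x(0)-x^0|\le\eta$, and $|\dot x-f(x,v)|\le\eta$ almost everywhere.
\item[A2)] $v_j(t)=b$ whenever $u_j=b$ throughout $[t-\eta,t]$.
\end{enumerate}
Its outputs are $y_k=\Theta_{\xi_k}(x_k)$ for $1\le k\le m'$.
\end{dfn}

Thus $v$ is the vector of input voltages, whose edges have an arbitrary shape and last at most $\eta$.

\begin{dfn}[Gate circuit]\label{def:gate}
A gate circuit consists of input ports and finitely many gates, together called \emph{nodes}. A gate $G$ has a state $x_G\in\IR^{n_G}$, an initial state $x_G^0$, a threshold $\xi_G$, and a bounded Lipschitz \emph{mode} $F_G^a:\IR^{n_G}\to\IR^{n_G}$ for every vector $a$ of input bits. Each input of $G$ is connected to a source node by a wire $e$ with delay $\delta_e>0$.

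The \emph{voltage} $V_G$ is the first coordinate of $x_G$, extended by $V_G(0)$ to negative times. For a noise level $\eta$, the gate is \emph{firm at $1$} when $V_G>\xi_G+\eta$ and \emph{firm at $0$} when $V_G\le\xi_G-\eta$. An input port is always firm at its current value. An \emph{$\eta$-execution} consists of Lipschitz functions $x_G$ and measurable \emph{readings} $a_e:[0,\infty)\to\{0,1\}$ such that:
\begin{enumerate}
\item[G1)] $|x_G(0)-x_G^0|\le\eta$, and $|\dot x_G-F_G^{a(t)}(x_G)|\le\eta$ almost everywhere, where $a(t)$ lists the readings of the wires into $G$.
\item[G2)] $a_e(t)=b$ whenever the source of $e$ is firm at $b$ throughout $[t-\delta_e-\eta,t-\delta_e+\eta]$.
\end{enumerate}
Its outputs are $\Theta_{\xi_G}(V_G)$ for $m'$ distinct designated gates $G$.
\end{dfn}

For $\eta=0$, we obtain the execution defined in~\cite{FFNSD} for strictly causal gates with time-invariant modes, which we call the \emph{ideal execution}. Initial states need not be equilibria. For $\eta>0$, the modes, thresholds and delays of a gate are all uncertain by $\eta$. Outputs are read by an ideal comparator in both models.

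We make two standing assumptions on circuits of either kind. First, no output voltage equals its threshold in the nominal initial state. Second, the circuit is \emph{bounded}: for some $\eta>0$, the states of all $\eta$-executions lie in one bounded set.

\subsection{Robust solvability}

Let $\Beh_\eta(\C)$ be the set of pairs $(u,y)$ of signal vectors such that $y$ is the output of an $\eta$-execution of the circuit $\C$ on input $u$. This set grows with $\eta$. As in~\cite{FLS22}, we specify circuits directly by their admissible input-output pairs.

\begin{dfn}[Robust solvability]
A \emph{specification} is any set of pairs $(u,y)$, and a \emph{problem} is any family of specifications. A circuit $\C$ solves a problem \emph{robustly} if $\Beh_\eta(\C)$ is contained in one of its specifications for some $\eta>0$.
\end{dfn}

Families account for constants that the designer may choose, such as the minimal output pulse length in SPF. The definition is never vacuous, since every input occurs in $\Beh_\eta$ for $\eta>0$. For analog circuits, take $v=u$ and a fine piecewise linear interpolation of the exact solution. For gate circuits, the claim then follows from Theorem~\ref{thm:sound}.

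\section{Simulating Digitized Hybrid Gates by Analog Circuits}
\label{sec:sound}

In this section, we replace comparators by amplifiers of finite gain and pure delays by chains of low-pass filters. The resulting gates sometimes follow a mixture of their modes. To turn such a mixture back into binary readings, we use the following classical consequence of Lyapunov's convexity theorem.

\begin{lem}[Dvoretzky, Wald and Wolfowitz~\cite{DWW51}]\label{lem:dww}
Let $p^a\ge0$ be finitely many measurable functions on an interval $I$ that sum to $1$, and let $h_1,\dots,h_k$ be integrable on $I$. Then $I$ has a measurable partition $(I_a)$ with $\int_{I_a}h_l=\int_I p^ah_l$ for all $a$ and $l$.
\end{lem}

By including the indicators of the sets $\{p^a=0\}$ among the $h_l$ and modifying null sets, we may assume that $p^a>0$ on $I_a$. Let $\sat(z)=\min\{1,\max\{0,3z-1\}\}$, which is $0$ for $z\le1/3$ and $1$ for $z\ge2/3$.

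\begin{thm}\label{thm:sound}
For every gate circuit $\C$ and every $\eta>0$, there are an analog circuit $\A$ and an $\eta'>0$ with $\Beh_{\eta'}(\A)\subseteq\Beh_\eta(\C)$.
\end{thm}

\begin{proof}
We may assume that $\eta$ is smaller than all delays and that the $\eta$-executions of $\C$ are bounded. Let $M$ be a bound and $L$ a Lipschitz constant for all modes, and put $\kappa=\eta/(4+4L)$.

\emph{The circuit.} The state of $\A$ consists of a vector $X_G$ for every gate and of variables $z_{e,1},\dots,z_{e,N}$ for every wire. Put $z_{e,0}=v_j$ if the source of $e$ is input port $j$. If it is a gate $G$, put $z_{e,0}=\sat\bigl(\frac12+\frac{X_{G,1}-\xi_G}{3\eta}\bigr)$, which is $0$ or $1$ when $|X_{G,1}-\xi_G|\ge\eta/2$. With $q_e=\sat(z_{e,N})$, the equations are
\[
\dot z_{e,i}=\frac{N}{\delta_e}(z_{e,i-1}-z_{e,i}),\qquad
\dot X_G=\sum_a p_G^a\,F_G^a(X_G),\qquad
p_G^a=\prod_{e\text{ into }G}q_e^{a_e}(1-q_e)^{1-a_e}.
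\]
Their right-hand side is Lipschitz. Initially, $X_G=x_G^0$, and every $z_{e,i}$ has the corresponding value of $z_{e,0}$, which we take to be $0$ for input ports. We extend $z_{e,0}$ by this value to negative times. The outputs are $\Theta_{\xi_G}(X_{G,1})$ for the output gates $G$.

Consider an $\eta'$-execution of $\A$, where $\eta'\le\kappa$. Solving the linear chain shows that $z_{e,N}(t)$ is within $\eta'(1+\delta_e)$ of the expectation of $z_{e,0}(t-D)$, where $D$ is a sum of $N$ independent exponential variables of mean $\delta_e/N$. By Chebyshev's inequality, $|D-\delta_e|>\eta/2$ has probability at most $4\delta_e^2/(N\eta^2)$. Choose $N$ and $\eta'$ so that both error terms are at most $1/6$. Then, for $b\in\{0,1\}$,
\begin{equation}\label{eq:chain}
z_{e,0}=b\text{ on }[t-\delta_e-\eta/2,\,t-\delta_e+\eta/2]\quad\Longrightarrow\quad q_e(t)=b.
\end{equation}

\emph{The matching execution.} Fix a gate and drop the index $G$. If it drives an output $y$ that is a signal, let $Z\subseteq[0,\infty)$ be a locally finite set that contains $0,1,2,\dots$ and outside of which $y$ is locally constant, and put $\chi=2y-1$. Otherwise, let $Z=\{0,1,2,\dots\}$ and $\chi=1$. Divide the complement of $Z$ into countably many intervals $I$ with $2M|I|<\kappa\dist(I,Z)$.

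Applying Lemma~\ref{lem:dww} on each $I$ gives a measurable choice of modes $a(t)$ with $p^{a(t)}(t)>0$ such that
\[
R(t)=\int_0^t\Bigl(F^{a(s)}(X(s))-\sum_a p^a(s)F^a(X(s))\Bigr)ds
\]
vanishes on $Z$ and at the endpoints of every $I$. Hence $|R(t)|<\kappa\dist(t,Z)$ for $t\notin Z$. Define
\[
x(t)=X(t)+R(t)+\kappa\,\chi(t)\dist(t,Z)\,(1,0,\dots,0).
\]
Then $x(0)=X(0)$, $|x-X|\le\kappa$ and $|\dot x-F^{a(t)}(x)|\le\eta'+\kappa+L\kappa\le\eta$, which is G1. For an output gate, the last summand dominates $R$ and points to the side of the threshold given by $y$. So $\Theta_\xi(x_1)=y$ outside $Z$.

Carry this out for all gates, and suppose that the source of $e$ is firm at $b$ throughout the interval in G2. Then the premise of~\eqref{eq:chain} holds, by A2 for an input port and by $|x-X|\le\kappa$ and $\eta'\le\kappa$ for a gate. Thus $q_e(t)=b$, and $p^{a(t)}(t)>0$ forces $a_e(t)=b$. This is G2.

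Finally, in every $\eta'$-execution of $\A$, the $X_G$ stay within $\kappa$ of an $\eta$-execution of $\C$, and the filter chains are stable with bounded inputs. So $\A$ is bounded.
\end{proof}

\section{Composing \NOR\ Gates}
\label{sec:nor}

For the converse simulation, we use a single type of gate.

\begin{dfn}[First-order \NOR\ gate]\label{def:nor}
A first-order \NOR\ gate has two inputs, a scalar state, a threshold $\xi\in(0,1)$, and modes that satisfy
\[
\sgn F^{00}(x)=\sgn(1-x),\qquad \sgn F^a(x)=-\sgn x\ \ (a\ne00),\qquad F^{11}\le F^{01}\text{ on }[0,1].
\]
\end{dfn}

The last condition says that a second conducting pull-down transistor does not slow down the discharge. The basic example is a Boolean \NOR\ followed by an exp-channel of the IDM, with the linear modes continued constantly outside $[-1,2]$. The faster discharge caused by multi-input switching~\cite{FFNSD} is allowed, but not needed.

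In this section and the next, we fix such a gate and a minimal delay $\delta>0$. A \emph{\NOR\ circuit} consists of copies of this gate with initial states in $\{0,1\}$, and of wires with delays of at least $\delta$. Wires have delay $\delta$ unless stated otherwise. All statements concern $\nu$-executions, where $\nu>0$ is sufficiently small and is chosen after all other parameters.

\subsection{Formulas}

By the sign conditions, all states stay in $[-1,2]$, and in fact within $o(1)$ of $[0,1]$ as $\nu\to0$. Choose $c_0>0$ with $F^{00}\ge2c_0$ on $[-1,\frac{1+\xi}2]$ and $F^a\le-2c_0$ on $[\frac\xi2,2]$ for $a\neq00$. Call a gate \emph{settled at $1$} if $x\ge\frac{1+\xi}2$ and \emph{settled at $0$} if $x\le\frac\xi2$. While the \NOR\ of its readings is $b$, a gate moves towards $b$ with speed at least $c_0$ until it is settled at $b$. This takes at most $S=3/c_0$, and the gate then remains settled. In particular, two cross-coupled inverters with initial states $0$ and $1$ provide constant nodes.

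A node \emph{carries} a signal $y$ on an interval if, on this interval, its thresholded voltage equals $y$ except possibly at the transitions of $y$, and it is firm at $y(t)$ whenever $t$ is more than $\nu/c_0$ away from them. It is \emph{rising} (\emph{falling}) on the interval if it carries a nondecreasing (nonincreasing) signal. A node that is firm at one value is both rising and falling.

We build $\neg p=\NOR(p,p)$, $p\vee q=\neg\NOR(p,q)$ and $p\wedge q=\NOR(\neg p,\neg q)$. A \emph{literal} is a node $p$ delayed by some $\Delta\ge0$, written $p^{[\Delta]}$, or its negation. Its firmness and monotonicity refer to the shifted waveform of $p$. It is implemented by two inverters, or by one if it is negated, with the wires from $p$ lengthened by $\Delta$. A \emph{formula} is built from literals and constants by $\wedge$ and $\vee$, and we use the same name for its output node. It is \emph{forced to $b$} on an interval if the literals that are firm at one value throughout this interval make it evaluate to $b$, whatever the other literal occurrences are.

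\begin{lem}\label{lem:formula}
For every formula $\Phi$, there is a constant $D_\Phi$, independent of the delays in its literals, such that for all $t_1\ge0$:
\begin{enumerate}
\item[(i)] If $\Phi$ is forced to $b$ on $[t_1,t_2]$, then it is firm at $b$ on $[t_1+D_\Phi,t_2]$.
\item[(ii)] If all its literals are rising on $[t_1,t_2]$, then it is rising on $[t_1+D_\Phi,t_2]$. The same holds for falling.
\end{enumerate}
\end{lem}

\begin{proof}
By induction on the depth, it suffices to treat one gate. If one of its sources is firm at $1$, or both are firm at $0$, then the \NOR\ of its readings is constant on $[t_1+\delta+1,t_2]$, and the gate settles within time $S$. This gives (i).

For (ii), let both sources be rising, and put $\nu'=\nu+\nu/c_0$. There is a $t_0\in[-\infty,\infty]$ such that, on $[t_1+\delta+1,t_2]$, the \NOR\ of the readings is $1$ before $t_0-\nu'$ and $0$ after $t_0+\nu'$. If $t_0-\nu'<t_1+\delta+1+S$, the gate is settled at $0$ from $t_1+\delta+2+2S$ on. Otherwise, it is settled at $1$ from $t_1+\delta+1+S$ to $t_0-\nu'$. It then moves by $O(\nu)$, remaining firm, and afterwards descends through the threshold with speed at least $c_0$. In both cases it is falling on $[t_1+\delta+2+2S,t_2]$. Falling sources are treated symmetrically.
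\end{proof}

\subsection{A switchable delay}

The next component advances a transition by an amount that depends on a control node. Its output remains free of glitches, whatever the control node does.

Let $t_\uparrow$ be the time that $\dot x=F^{00}(x)$ needs from $0$ to $\xi$, and $t_\downarrow$ the time that $\dot x=F^{01}(x)$ needs from $1$ to $\xi$. Fix $s>0$ so small that the solution of $\dot x=F^{10}(x)$ with $x(0)=1$ has a value $x_s>\frac{1+\xi}2$ at time $s$. Put
\[
d=2\delta+s+t_\uparrow+t_\downarrow,\qquad
\sigma=t_\downarrow-\int_\xi^{x_s}\frac{dx}{|F^{11}(x)|}.
\]
Since $x_s<1$ and $F^{11}\le F^{01}$, we have $0<\sigma<d$. A \emph{stage} with input node $p$ and control node $c$ consists of the gates
\[
g_1=\NOR(c,p),\qquad g_2=\NOR(0,p),\qquad g_3=\NOR(g_1,g_2),
\]
with initial states $0,0,1$. The wire from $p$ to $g_2$ has delay $\delta+s$, and $g_3$ is the output. We write $\pm\rho$ for an error of absolute value at most $\rho$.

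\begin{lem}\label{lem:stage}
For every $\rho>0$, there is an $S_\rho$ with the following property. Let $T\le\infty$, and let $p$ carry on $(-\infty,T)$ a signal that is $1$ up to time $0$ and whose transitions are at least $S_\rho$ apart. Then $g_3$ carries on $(-\infty,T)$ a signal obtained by delaying every transition by $d-\theta\sigma\pm\rho$. The \emph{weight} $\theta$ is $0$ for a rising transition and lies in $[0,1]$ for a falling one. For a falling transition at time $t$, we have $\theta=1$ if $c$ is firm at $0$ throughout $[t-1,t+d]$, and $\theta=0$ if $c$ is firm at $1$ throughout this interval.
\end{lem}

\begin{proof}
We write $\approx$ for equality up to an error that tends to $0$, uniformly over executions, as $S_\rho\to\infty$ and $\nu\to0$. All times below are meant up to such errors. By the sign conditions, a gate has state $\approx b$ once the \NOR\ of its readings has been $b$ for time $S_\rho/2$. The initial states have the same effect for the first transition. On the way to the threshold, the modes are bounded away from $0$, so travel times in mode $a$ are $\approx\int dx/|F^a|$. All estimates run forward in time and may therefore be cut off at $T$.

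Let $p$ fall at time $t$. Beforehand, $g_1\approx g_2\approx0$ and $g_3\approx1$. Gate $g_2$ rises at $t+\delta+s+t_\uparrow$. Gate $g_1$ cannot rise faster than in mode $00$, so it is firm at $0$ until $t+\delta+t_\uparrow$. With $t_1=t+2\delta+t_\uparrow$, gate $g_3$ is therefore in mode $00$ until $t_1$, in modes $00$ or $10$ until $t_1+s$, and in modes $01$ or $11$ afterwards. Up to $t_1+s$, its state is at least $\approx x_s$, so it remains settled at $1$. It then descends at a speed between $\approx|F^{01}|$ and $\approx|F^{11}|$. Hence it crosses the threshold exactly once, between the times $t+d-\sigma$ and $t+d$.

If $c$ is firm at $0$, then $g_1$ rises at $t+\delta+t_\uparrow$. So $g_3$ is in mode $10$ for time $s$ and then in mode $11$, which gives the earlier time. If $c$ is firm at $1$, then $g_3$ passes from mode $00$ to mode $01$, which gives the later time.

Now let $p$ rise at time $t$. Beforehand, $g_2\approx1$ and $g_3\approx0$, while the state of $g_1$ is unknown. From $t+\delta$ on, $g_1$ is in modes $01$ or $11$, so it is firm at $0$ from $t+\delta+t_\downarrow$ on. Gate $g_2$ falls only at $t+\delta+s+t_\downarrow$. Thus $g_3$ enters mode $00$ at $t+2\delta+s+t_\downarrow$ and rises at $t+d$.
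\end{proof}

A \emph{ring} with $K\ge0$ stages consists of a gate $p=\NOR(0,\cdot)$ with initial state $1$, which feeds a chain of $K$ stages. The end of the chain is connected to the free input of $p$ by a wire of delay $\ell$.

\begin{lem}\label{lem:ring}
Fix $K$ and $\rho$, and let $\ell$ be large. Whatever the control nodes do, $p$ carries on $\IR$ a signal that first falls at time $t_\downarrow\pm\rho$ and then has a transition every $\ell+O(1)$ time units. The time from one falling transition to the next is
\[
2\ell+2Kd+t_\uparrow+t_\downarrow-\sigma(\theta_1+\dots+\theta_K)\pm(2K+2)\rho,
\]
where $\theta_j$ is the weight with which the first of the two passes stage $j$.
\end{lem}

\begin{proof}
The first transition is caused by the initial states. Suppose that the transitions of $p$ before time $T$ are at least $\ell/2$ apart. Every stage changes their spacing by at most $\sigma+2\rho$, so Lemma~\ref{lem:stage} applies to all stages up to $T$. This determines the waveform of $p$ up to $T+\ell/2$: as for $g_2$ above, $p$ inverts each transition after a delay of $\ell+t_\uparrow\pm\rho$ or $\ell+t_\downarrow\pm\rho$. Induction on $T$ and summation of the delays give the claim.
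\end{proof}

\section{Simulating Analog Circuits by \NOR\ Gates}
\label{sec:complete}

We keep the gate fixed and slow down the analog circuit by a large factor $\lambda$. We call $\tau=t/\lambda$ \emph{slow time}, so the input ports of the \NOR\ circuit receive $u(t/\lambda)$. Let $U_\eps(\tau)\subseteq\{0,1\}^m$ be the subcube in which exactly those inputs that are constant on $[\tau-\eps,\tau]$ are fixed to their values.

\subsection{Integrating an ODE in the phases of rings}

\begin{thm}\label{thm:solver}
Let $g:\IR^N\times\{0,1\}^m\to\IR^N$ be Lipschitz in its first argument. Let $Q$ be a closed cube with center $X^0$, let $M\ge1$ bound $|g|$ on $Q\times\{0,1\}^m$, and let $\zeta\in Q$ and $0<\eps\le1$. For every sufficiently large $\lambda$, there is a \NOR\ circuit with nodes $a_1,\dots,a_N$ and the following property. For every execution, there is an $(M+1)$-Lipschitz function $X$ of slow time with $X(0)=X^0$ such that, whenever $\tau\ge\eps$ and $X(\tau)\in Q$:
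\begin{enumerate}
\item[(i)] Except for a null set of $\tau$, every coordinate $i$ satisfies
\[
\min_{b\in U_\eps(\tau)}g_i(X(\tau),b)-\eps\ \le\ \dot X_i(\tau)\ \le\ \max_{b\in U_\eps(\tau)}g_i(X(\tau),b)+\eps.
\]
\item[(ii)] Node $a_i$ is firm at $1$ if $X_i(\tau)\ge\zeta_i+\eps$, and firm at $0$ if $X_i(\tau)\le\zeta_i-\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
Translate so that $X^0=0$ and $Q=[-B,B]^N$, and let $L$ be a Lipschitz constant of $g$. Fix an integer $K$ and $\gamma,\rho>0$ with
\[
2M/K\le\eps/4,\qquad 5L\gamma\le\eps/4,\qquad\gamma\le\eps/3,\qquad\rho=\eps\sigma/(60M).
\]
Define a phase unit $\Lambda$ and a period $P$ by $P=20(B+1)\Lambda$ and $\lambda=2M\Lambda P/(\sigma K)$. Asymptotic notation refers to $\lambda\to\infty$. Both $\Lambda$ and $P$ have order $\sqrt\lambda$, so a period lasts $o(1)$ in slow time.

\emph{Step 1: Phases.} Take a reference ring $p_0$ without stages and with period $P\pm2\rho$. Take rings $p_1,\dots,p_N$ with $K$ stages each, whose long wires make the period equal to $P+\sigma K/2-\sigma\sum_j\theta_j\pm(2K+2)\rho$. Let $t_i^0<t_i^1<\cdots$ be the falling transitions of $p_i$, and let
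\[
\varphi_i^k=\bigl((t_0^k-t_0^0)-(t_i^k-t_i^0)\bigr)/\Lambda
\]
be the lead of ring $i$. Let $\varphi(t)$ be $0$ up to $t_0^1$ and interpolate the values $\varphi(t_0^{k+1})=\varphi^k$ linearly. Put $X(\tau)=\varphi(\lambda\tau)$.

Let $\theta_j$ be the weights of the transition $t_i^k$. Then $\Lambda(\varphi_i^{k+1}-\varphi_i^k)=\sigma(\sum_j\theta_j-K/2)\pm6K\rho$. For $t_0^{k+1}<\lambda\tau<t_0^{k+2}$, the choice of $\lambda$ and $\rho$ gives
\begin{equation}\label{eq:slope}
\dot X_i(\tau)=M\Bigl(\frac2K\sum_j\theta_j-1\Bigr)\pm\frac\eps4.
\end{equation}
This holds whatever the control nodes do. In particular, $X$ is $(M+1)$-Lipschitz, and $\varphi$ changes by $o(1)$ during any bounded number of periods.

\emph{Step 2: Comparators.} For $|\vartheta|\le B+1$, consider the conjunction
\[
E=p_0\wedge p_0^{[P/4]}\wedge\neg p_i^{[\Lambda\vartheta]}.
\]
Let $A_{i,\vartheta}$ be the disjunction of the copies of $E$ with all literals delayed by a further $P+j\Lambda\gamma/4$, for $0\le j\le\lceil8P/(\Lambda\gamma)\rceil$. All resulting delays are positive. The number of literals does not depend on $\lambda$, so the constant in Lemma~\ref{lem:formula} is $O(1)$. We claim that, if $t\ge6P$ and $|\varphi(t)|\le B+\frac12$, then at time $t$
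\begin{equation}\label{eq:comp}
A_{i,\vartheta}\text{ is firm at $1$ if }\varphi_i(t)\ge\vartheta+\gamma,\quad\text{and firm at $0$ if }\varphi_i(t)\le\vartheta-\gamma.
\end{equation}
Only periods $k$ that meet $[t-4P,t]$ matter, and they satisfy $\varphi_i^k=\varphi_i(t)+o(1)$. Measure time from $t_0^k$, up to $O(1)$. Then $p_i^{[\Lambda\vartheta]}$ falls at $-\Lambda(\varphi_i^k-\vartheta)$, which has absolute value at most $P/10$.

In the first case of~\eqref{eq:comp}, all literals of $E$ are firm at $1$ on $[-\Lambda\gamma/2,0]$. The copies are spaced by half the length of this interval and span two periods, so one of them forces $A_{i,\vartheta}$ to $1$. In the second case, the third literal is firm at $0$ on $[-2P/5,\Lambda\gamma/2]$, the first on $[0,P/2]$, and the second on $[P/4,3P/4]$. As $k$ varies, these intervals cover the time axis with overlaps that tend to infinity. So every copy is forced to $0$.

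This proves~\eqref{eq:comp}, and (ii) follows with $a_i=A_{i,\zeta_i}$.

\emph{Step 3: Control.} For a grid point $Y\in Q\cap\gamma\mathbb Z^N$, let
\[
T_Y=\bigwedge_{l=1}^N\bigl(A_{l,Y_l-3\gamma}\wedge\neg A_{l,Y_l+3\gamma}\bigr).
\]
Identify a subcube $W\subseteq\{0,1\}^m$ with the conjunction of input literals that defines it. For $1\le j\le K$, put $h_j=M(2j/K-1)$. Let $\Phi_{i,j}$ be the disjunction of all terms $T_Y\wedge W$ such that $g_i(Y,b)\ge h_j$ for every $b\in W$. We use $\neg\Phi_{i,j}$ as the control node of stage $j$ in ring $i$.

Let $\tau\ge\eps$, $X(\tau)\in Q$ and $t_0^{k+1}<\lambda\tau<t_0^{k+2}$. The transition $t_i^k$ passes all stages within a window of length $O(1)$ inside $[\lambda\tau-3P,\lambda\tau-P/2]$. By~\eqref{eq:comp}, throughout any bounded enlargement of this window, $T_Y$ is forced to $1$ if $|X(\tau)-Y|\le\gamma$ and to $0$ if $|X(\tau)-Y|>5\gamma$. Likewise, $W$ is forced to $1$ if $W=U_\eps(\tau)$, and to $0$ if it is disjoint from $U_\eps(\tau)$.

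Let $g^-$ and $g^+$ be the minimum and the maximum in (i). If $h_j\le g^--L\gamma$, then $\Phi_{i,j}$ contains a term $T_Y\wedge U_\eps(\tau)$ with $|X(\tau)-Y|\le\gamma$, so $\theta_j=1$. If $h_j>g^++5L\gamma$, then every term has $|X(\tau)-Y|>5\gamma$ or $W\cap U_\eps(\tau)=\emptyset$, so $\theta_j=0$. The remaining weights lie in $[0,1]$. Counting the levels $h_j$, and using $|g^\pm|\le M$, yields
\[
g^--L\gamma-\frac{2M}K\ \le\ M\Bigl(\frac2K\sum_j\theta_j-1\Bigr)\ \le\ g^++5L\gamma.
\]
Together with~\eqref{eq:slope}, this proves (i).
\end{proof}

Note that some comparators may fail to be firm in every single period. Their uncertainty does not accumulate, because each transition leaves the stages at one definite time, which all comparators of the following periods measure afresh.

\subsection{Removing spurious glitches}

While $X_i$ passes $\zeta_i$, the node $a_i$ may switch many times. The following circuit turns such a burst into a single transition. It does not contradict the impossibility of bounded SPF, as it promises nothing about a burst that is preceded and followed by the same value.

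\begin{lem}\label{lem:clean}
There is a constant $C$, depending only on the gate and $\delta$, such that the following holds for all sufficiently large $H$. To every node $a$, one can attach a \NOR\ circuit with output node $\bar a$ such that, if $t\ge CH$ and $a$ is firm at $b$ on $[t-CH,t]$, then:
\begin{enumerate}
\item[(i)] $\bar a$ is firm at $b$ at time $t$.
\item[(ii)] If $a$ is also firm at $1-b$ on $[t+H/10,t']$, then $\bar a$ is rising (for $b=0$) or falling (for $b=1$) on $[t,t']$.
\end{enumerate}
\end{lem}

\begin{proof}
We sample $a$ every $H$ time units and turn each sample into a pulse whose start depends on the sample and whose end is fixed. All formulas below have a size independent of $H$, so Lemma~\ref{lem:formula} costs only $O(1)$ as $H\to\infty$.

\emph{Step 1: Lanes.} Take a ring without stages and with period $12H+O(1)$. For $0\le i<12$, \emph{lane} $i$ uses this clock delayed by $iH$. The falling transitions of the twelve clocks form a sequence of \emph{ticks} $T_n$ with $T_{n+1}-T_n=H+O(1)$. Put $J_n=[T_n-H/8,T_n+5H/8]$. We say that tick $n$ has \emph{sample $b$} if $a$ is firm at $b$ on $J_n$. Consider one lane, with clock $q$, and one of its ticks $n\ge24$. Define
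\[
h=\bigvee_{j=0}^{28}\bigl(a\wedge\neg q\wedge q^{[H/2]}\bigr)^{[jH/4]},
\]
where the outer delay applies to each literal. Up to $O(1)$, both clock literals are firm at $1$ on $[T_n,T_n+H/2]$. Between this interval and those of the neighboring ticks of the lane, they force the conjunction to $0$. Hence, if the tick has sample $b$, then $h$ is firm at $b$ on $T_n+[H,7H]$.

Feed $q^{[6H]}$, by long wires, into a chain of $K=\lceil4H/\sigma\rceil$ stages. Control stage $j$ by $\neg h^{[(j-1)d]}$, and put $\rho=\sigma/100$ and $D=Kd\ge4H$. By Lemma~\ref{lem:stage}, the accumulated error is at most $K\rho<H/20$, and transitions remain more than $H$ apart. The falling transition of tick $n$ reaches stage $j$ within $T_n+(j-1)d+[1.9H,6.1H]$. So all its weights equal $b$ if the tick has sample $b$.

Now measure time from $T_n+D$. The output $w$ of the chain rises at $\pm0.1H$, falls once within $[1.9H,6.1H]$, and rises again at $12H\pm0.1H$. It falls by $2.1H$ for sample $1$, and not before $5.9H$ for sample $0$. The output of the lane is
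\[
r=\neg w\wedge\neg q^{[D+H]}\wedge\neg q^{[D-H]}.
\]
Up to $O(1)$, its three literals are firm at $0$ on $[0.1H,1.9H]$, $[-5H,H]$ and $[-7H,-H]$, respectively, and all three are rising on $[H,5H]$. Lemma~\ref{lem:formula} gives:
\begin{enumerate}
\item[L1)] In every case, $r$ is firm at $0$ on $[-6.8H,1.8H]$ and rising on $[-6.8H,4.9H]$.
\item[L2)] For sample $1$, it is firm at $1$ on $[2.2H,4.9H]$.
\item[L3)] For sample $0$, it is firm at $0$ until $5.8H$, which overlaps the first interval in L1 for the next tick of the lane.
\end{enumerate}

\emph{Step 2: Rising transitions.} Let $R$ be the disjunction of the twelve lane outputs, and put $C_1=4d/\sigma+40$. We show that $R$ satisfies (i), and (ii) for $b=0$, with $C_1$ in place of $C$ and $H/8$ in place of $H/10$.

The sample of tick $n$ matters only at times $t''\in T_n+D+[1.8H,5.8H]$, and then $J_n\subseteq[t''-D-6H,t'']$. If all samples that matter are $0$, all lanes are firm at $0$ by L1 and L3. If they are all $1$, the intervals in L2 overlap and force $R$ to $1$. This is (i).

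For (ii), let $n$ be the first tick such that $J_n$ ends after $t$. Earlier ticks have sample $0$, as far as they matter from $t-H$ on. The gap between $J_n$ and $J_{n+1}$ exceeds $H/8$, so later ticks have sample $1$, as far as they matter up to $t'$. Put $t^*=T_n+D+4.5H$. By L1 and L3, every lane is rising on $[t-H,t^*]$, so $R$ is rising on $[t,t^*]$. By L2, the ticks after $n$ keep $R$ firm at $1$ on $[t^*-H,t']$. Hence $R$ is rising on $[t,t']$.

\emph{Step 3: Both directions.} Attach a second copy of this circuit to $\neg a$, and let $R'$ be its inverted output. It satisfies (i), and (ii) for $b=1$, with the constant $C_2=C_1+1$ and the window $H/10$. Put
\[
\bar a=R\vee R'^{[2C_2H]},\qquad C=4C_2.
\]
Property (i) is inherited from $R$ and $R'$. In the situation of (ii), the second literal is firm at $b$ on $[t-H,t+2C_2H]$. The first is firm at $b$ on $[t-H,t]$ and at $1-b$ on $[t+(C_2+1)H,t']$.

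For $b=0$, both literals are therefore rising until $\min\{t',t+2C_2H\}$, and $R$ keeps $\bar a$ firm at $1$ on $[t+(C_2+2)H,t']$. For $b=1$, the second literal keeps $\bar a$ firm at $1$ until $t+2C_2H$, and both literals are falling on $[t+(C_2+1)H,t']$. In either case the two ranges overlap, and Lemma~\ref{lem:formula} gives (ii).
\end{proof}

\subsection{Matching the outputs exactly}

We need a criterion for a binary function to be the thresholded version of a slightly perturbed voltage. Its proof is a variant of McShane's extension formula~\cite{McS34}.

\begin{lem}\label{lem:sandwich}
Let $V:[0,\infty)\to\IR$ and $\beta,\mu>0$, and let $y:[0,\infty)\to\{0,1\}$ be such that $y^{-1}(1)$ is relatively open. Suppose that:
\begin{enumerate}
\item[(i)] $V\ge-\beta$ where $y=1$, and $V\le\beta$ where $y=0$.
\item[(ii)] $V(\tau')-V(\tau)\le\mu|\tau-\tau'|$ whenever $y(\tau)=1$ and $y(\tau')=0$.
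\end{enumerate}
Then there is a $2\mu$-Lipschitz function $e$ with $|e|\le2\beta$ and $\Theta_0(V+e)=y$.
\end{lem}

\begin{proof}
The function
\[
e_0(\tau')=\max\Bigl\{-\beta,\ \sup_{y(\tau)=1}\bigl(-V(\tau)-\mu|\tau-\tau'|\bigr)\Bigr\}
\]
is $\mu$-Lipschitz, and $|e_0|\le\beta$ by (i). Where $y=1$, the choice $\tau=\tau'$ shows $V+e_0\ge0$. Where $y=0$, (i) and (ii) show $V+e_0\le0$. It remains to add $\min\{\beta,\mu\dist(\tau',y^{-1}(0))\}$, which is positive exactly where $y=1$.
\end{proof}

To \emph{speed up} a gate circuit by $\lambda$ means to multiply all modes by $\lambda$ and to divide all delays by $\lambda$. We can now prove the main result of this section.

\begin{thm}\label{thm:complete}
Fix a first-order \NOR\ gate and $\delta>0$. For every analog circuit $\A$, every $\eta>0$ and every sufficiently large $\lambda$, there are a \NOR\ circuit and an $\eta'>0$ such that the circuit $\C$ obtained by speeding it up by $\lambda$ satisfies $\Beh_{\eta'}(\C)\subseteq\Beh_\eta(\A)$.
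\end{thm}

\begin{proof}
We may assume that the $\eta$-executions of $\A$ are bounded. An $\eta'$-execution of $\C$ is a $\lambda\eta'$-execution of the underlying \NOR\ circuit, viewed in slow time. So it suffices to treat $\nu$-executions of the latter.

\emph{Step 1: The trajectory.} All coordinates of $x$ must see the same input voltages, even while an input switches. We therefore add state variables $z\in\IR^m$ that generate these voltages. With $\kappa=8/\eta$, let
\[
g\bigl((x,z),b\bigr)=\bigl(f(x,\sat z),\ \kappa(b-z)\bigr),\qquad X^0=(x^0,0),
\]
where $\sat$ acts coordinatewise. Let $\mathcal B$ be the set of all states of $\eta$-executions of $\A$. Choose a cube $Q$ with center $X^0$ that contains the $1$-neighborhood of $\mathcal B\times[-1,2]^m$ and a point $\zeta$ with $\zeta_k=\xi_k$ for $k\le m'$. Apply Theorem~\ref{thm:solver} with a small $\eps$. Constants in $O(\eps)$ will not depend on $\eps$, $\lambda$ or the execution.

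Fix an execution, write $X=(x,z)$ and $v=\sat z$, and consider the time until $X$ first leaves $Q$. We have $|z|=O(\eps)$ on $[0,\eps]$. Afterwards, $-\kappa z_j-\eps\le\dot z_j\le\kappa(1-z_j)+\eps$, so $z_j$ stays within $O(\eps)$ of $[0,1]$.

Suppose that $u_j=b$ on $[\tau-\eta,\tau]$. If $\tau\ge\eta$, then $|\dot z_j-\kappa(b-z_j)|\le\eps$ on $[\tau-\eta/2,\tau]$, so $|z_j(\tau)-b|\le e^{-4}+O(\eps)$. If $\tau<\eta$, then $b=0$ and $u_j$ has never switched, so $|z_j(\tau)|=O(\eps)$. In both cases $v_j(\tau)=b$, which is A2.

For $\tau\ge\eps$, we have $|\dot x-f(x,v)|\le\eps$. On $[0,\eps]$, replace $x$ by the solution of $\dot x=f(x,v)$ that ends in $x(\eps)$. This changes $x$ by $O(\eps)$ and makes $(x,v)$ the beginning of an $\eta$-execution of $\A$. It can be continued with $v=u$ and without noise, so $x$ takes values in $\mathcal B$. Hence $X$ never reaches the boundary of $Q$, and all of the above holds for all time.

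\emph{Step 2: The output circuit.} Fix an output $k$, and put $V=x_k-\xi_k$ and $\mu=\eta/4$. Attach the circuit of Lemma~\ref{lem:clean} to $a_k$, with $H=40\lambda\eps/\mu$. In slow time, $H/10$ becomes $4\eps/\mu$ and $CH$ becomes $O(\eps)$.

Let $b_0$ be the nominal initial value of the output. There is a $\tau_0>0$, independent of $\eps$, such that $V$ has constant sign and $|V|\ge|x_k^0-\xi_k|/2$ on $[0,2\tau_0]$. Then $\bar a_k$ is firm at $b_0$ on $[\tau_0/2,2\tau_0]$.

To hide the start-up, let $p$ be an inverter with initial state $0$ that reads the constant $0$. We drive the output by $\bar a_k\wedge p^{[\lambda\tau_0]}$ if $b_0=0$, and by $\bar a_k\vee\neg p^{[\lambda\tau_0]}$ if $b_0=1$. The gates between $p$ and the output get the initial states that $p=0$ forces. The output gate is then firm at $b_0$ on $[0,2\tau_0]$. From $3\tau_0/2$ on, it inherits firmness and monotonicity from $\bar a_k$ by Lemma~\ref{lem:formula}. Let $y$ be its thresholded voltage in slow time.

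\emph{Step 3: The hypotheses of Lemma~\ref{lem:sandwich}.} Put $\beta=\eps+(M+1)(CH/\lambda+\eps)=O(\eps)$. If $\tau\ge2\tau_0$ and $|V(\tau)|>\beta$, then $a_k$ has been firm at $\Theta_0(V)(\tau)$ for slow time $CH/\lambda+\eps$. By Lemma~\ref{lem:clean}(i), $y(\tau)$ has the same value. This gives hypothesis (i).

Suppose that hypothesis (ii) fails for some $\tau<\tau'$. By (i), we have $-\beta\le V(\tau)<V(\tau')\le\beta$. Hence $\tau>2\tau_0$ and $\tau'-\tau<2\beta/\mu$. Moreover, $\dot V>\mu$ on a subset of $[\tau,\tau']$ of positive measure. Now $\dot V$ is within $\eps$ of $f_k(x,v)$, which is a Lipschitz function of slow time with a constant independent of $\eps$. So there is an $\omega\in(0,\tau_0/2)$, independent of $\eps$ and of the execution, such that $\dot V\ge\mu/2$ almost everywhere on $I=[\tau-\omega,\tau+\omega]$.

Thus $V$ has a zero $\tau_1=\tau+O(\eps)$. Within $I$, the node $a_k$ is firm at $0$ up to $\tau_1-2\eps/\mu$ and firm at $1$ from $\tau_1+2\eps/\mu$ on. By both parts of Lemma~\ref{lem:clean}, the output gate is rising on $[\tau-\omega/2,\tau+\omega]$. This contradicts $y(\tau)=1$ and $y(\tau')=0$. If (ii) fails for some $\tau'<\tau$, the same argument shows that $V$ decreases and the output gate is falling, which is again a contradiction.

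\emph{Step 4: Conclusion.} For every output $k$, add the function $e$ of Lemma~\ref{lem:sandwich} to $x_k$. The resulting trajectory $\tilde x$ has exactly the outputs of the \NOR\ circuit. It satisfies $|\tilde x(0)-x^0|=O(\eps)$ and $|\dot{\tilde x}-f(\tilde x,v)|\le2\mu+O(\eps)$. For small $\eps$, it is an $\eta$-execution of $\A$ on the same input.
\end{proof}

\section{Faithfulness}
\label{sec:faithful}

\subsection{Arbitrary problems}

\begin{thm}[Faithfulness]\label{thm:main}
Fix a first-order \NOR\ gate and $\delta>0$. For circuits as in Section~\ref{sec:model} and for every problem, the following are equivalent:
\begin{enumerate}
\item[(a)] An analog circuit solves it robustly.
\item[(b)] A gate circuit solves it robustly.
\item[(c)] A \NOR\ circuit, sped up by some factor, solves it robustly.
\end{enumerate}
If the problem is invariant under rescaling time, no speed-up is needed in (c).
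\end{thm}

\begin{proof}
Theorem~\ref{thm:complete} shows that (a) implies (c). Every \NOR\ circuit is bounded and starts off its thresholds, so (c) implies (b). Theorem~\ref{thm:sound} shows that (b) implies (a). For the last claim, undo the speed-up and rescale the specification.
\end{proof}

In the ideal execution of a \NOR\ circuit, a gate crosses its threshold at most once between two mode switches. By induction over time, all its outputs are signals. The circuit in (c) therefore also solves the problem in the noise-free sense of~\cite{FFNSD}.

As an illustration, recall that SPF asks for a circuit that maps the zero signal to the zero signal, maps some pulse to a nonzero signal, and never answers a single pulse with a pulse shorter than some fixed positive length. The solutions in~\cite{FNNS20,FMNNS18} combine a storage loop with a second, specially tuned high-threshold channel. Such a channel is not necessary.

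\begin{cor}
For every first-order \NOR\ gate, whatever its threshold, some \NOR\ circuit solves SPF robustly.
\end{cor}

\begin{proof}
Take $\dot x=4x(1-x)(x-\frac12)+v$, with the cubic continued constantly outside $[-1,2]$. Let $x^0=0$, $\xi=3/4$ and $\eta=1/8$. The cubic equals $-3/16$ at $x=1/4$, so the zero input keeps $x$ below $1/4$. It equals $3/16$ at $x=3/4$, so the output never falls. It exceeds $-1/5$ on $[-1,3/4]$, so a pulse of length $4$ makes the output rise. Since SPF is invariant under rescaling time, Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The noise-free model}

Noise cannot simply be removed from Theorem~\ref{thm:main}, since a pure delay stores arbitrarily many real numbers.

\begin{thm}\label{thm:exact}
There is a circuit consisting of one gate whose ideal input-output map is not that of any analog circuit with $\eta=0$.
\end{thm}

\begin{proof}
Take a buffer with modes $\dot x=a-x$ on $[-1,2]$, initial state $0$, threshold $1/2$ and delay $2$. Suppose that an analog circuit of dimension $n$ has the same map, and let $2k>n$. For $1<t_1<\dots<t_{2k}<2$, consider the input with transitions at $t_1-\ln2$ and at $\ln\bigl((e^{t_i}+e^{t_{i+1}})/2\bigr)$ for $1\le i<2k$. It is $0$ from time $2$ on. Solving the ODE shows that the output of the buffer switches exactly at the times $t_i+2$.

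By Gr\"onwall's inequality, the state of the analog circuit at time $2$ depends continuously on $(t_1,\dots,t_{2k})$. It determines the later output and hence all $t_i$. We obtain a continuous injection of an open subset of $\IR^{2k}$ into $\IR^n$, which contradicts invariance of domain.
\end{proof}

For specifications that fit the continuity theory of~\cite{FFNSD}, however, robustness is automatic. Call a specification \emph{open} if there are $k$ and $T$ such that it contains all pairs whose input has more than $k$ transitions in $[0,T]$, and is open among the other pairs with respect to the $1$-norm on $[0,T]$. Call a gate circuit \emph{non-degenerate} if, in every ideal execution, its outputs are signals and every gate voltage equals its threshold only on a null set of times in $\IR$. All \NOR\ circuits are non-degenerate.

\begin{thm}\label{thm:open}
If all ideal executions of a non-degenerate gate circuit satisfy an open specification, then the circuit satisfies it robustly. Hence an open specification has such a solution if and only if some analog circuit satisfies it robustly.
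\end{thm}

\begin{proof}
Suppose that there are $\eta_l$-executions with $\eta_l\to0$ whose pairs $(u^l,y^l)$ violate the specification. The $u^l$ have at most $k$ transitions in $[0,T]$. Along a subsequence, they converge in the $1$-norm to an input $u$ with the same property. Compare these executions with the ideal execution on $u$, and let $\delta$ be the smallest delay.

The initial states converge. Suppose that all states converge uniformly up to time $t<T$, and put $t'=\min\{T,t+\delta/2\}$. By non-degeneracy, the readings of gate outputs converge almost everywhere on $[0,t']$. The readings of input ports differ from the delayed $u^l$ on a set of measure at most $2k\eta_l$. So all readings converge in the $1$-norm, and Gr\"onwall's inequality gives uniform convergence of the states up to $t'$.

By induction, the states converge uniformly on $[0,T]$. By non-degeneracy, $y^l$ then converges to the ideal output in the $1$-norm, which contradicts openness. The second claim follows from Theorem~\ref{thm:main}.
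\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We proved that bounded analog circuits and bounded circuits of time-invariant digitized hybrid gates simulate each other, for all time and with identical output signals, up to arbitrarily small noise. They therefore solve the same problems robustly. One type of first-order \NOR\ gate, with adjustable speed and wire delays, is already sufficient. Within this class, more detailed gate models can improve delay predictions, but they cannot enlarge the set of robustly solvable problems.

Our circuits are large and are meant to establish solvability only. We have not treated modes that depend on the time since the last switch, as in the advanced \NOR\ model of~\cite{FFNSD}. It also remains open whether Theorem~\ref{thm:sound} holds when noise can only shift and cancel transitions, and whether Theorem~\ref{thm:complete} holds when all wires have the same delay.

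\end{document}
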